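# The Price of Federation in Generalized Linear Bandits: A Tight Trade-off between Regret and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated linear bandits reach the regret of a centralized learner with very little communication. Li and Wang (2022) extended federated learning to generalized linear bandits and asked for a lower bound on the communication cost. We determine the trade-off between regret and communication for this problem. With $N$ clients, $T$ rounds, $n=NT$ and a budget of $C$ bits, the minimax regret for i.i.d. arm sets is

$$\sqrt n\cdot\min\{\kappa^2,\ n/C,\ N\}^{1/4}.$$

For adaptively chosen arm sets, $N^2$ replaces $N$ in the minimum. Here $\kappa$ compares the reward variance with the slope of the link. Both formulas are tight up to $n^{o(1)}$ factors when the dimension is between $\log^3 n$ and $n^{o(1)}$, there are $n^{o(1)}$ arms, and $C$ is slightly larger than $N$. The centralized regret does not depend on $\kappa$. For canonical models such as logistic regression, our algorithm matches its $\sqrt n$ rate with communication polylogarithmic in $T$. For general links, matching it can require $n^{1-o(1)}$ bits, essentially the size of the raw data, even with two arms.

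## 1 Introduction

In federated bandit learning, $N$ clients make decisions for $T$ rounds and cooperate through a server. The aim is to perform like one learner holding all $n=NT$ samples, while transmitting far less than the samples themselves. For linear rewards this is achievable because the data have small, additive sufficient statistics (Wang et al., 2020).

Generalized linear bandits (GLB) are the simplest models without such statistics. Li and Wang (2022) gave the first communication-efficient algorithm for them. It sends $\tilde O(dN^2\sqrt T)$ messages, and its regret is of order $d\sqrt n$ times the ratio $k_\mu/c_\mu$ of the largest to the smallest slope of the link. They left a communication lower bound open.

The slope ratio matters for this question, since it can be exponentially large in the parameter norm. With $K$ arms per round, a centralized learner avoids it and attains regret $\tilde O(\sqrt{Kdn})$ for every link (Foster and Rakhlin, 2020). Can a federated learner do the same with little communication?

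We show that in general it cannot, and we find how much it must lose. For a budget of $C$ bits, define

$$\Gamma=\begin{cases}\min\{\kappa^2,\ n/C,\ N\}&\text{for i.i.d. arm sets,}\\ \min\{\kappa^2,\ n/C,\ N^2\}&\text{for adaptive arm sets.}\end{cases}\tag{1}$$

The noise-to-slope ratio $\kappa$ is defined in Section 3.3. It is at most $k_\mu/c_\mu$, and it equals 1 for bounded exponential families with canonical link. We prove that the minimax regret is $\sqrt n\,\Gamma^{1/4}$, up to $n^{o(1)}$ and polynomial factors in $d$ and $K$. This has three consequences.

- **Canonical models are cheap to federate.** Regret $\tilde O(\sqrt{Kd^3n})$ is attainable with $\tilde O(Nd^5)$ bits, however small $c_\mu$ is.
- **General links can require as many bits as the raw data.** If $N$, $T$ and $\kappa$ are polynomially large in $n$, regret $n^{1/2+o(1)}$ requires $n^{1-o(1)}$ bits. This holds for two i.i.d. arms and arbitrary interactive protocols.
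- **Small budgets lose part or all of the benefit of cooperation.** For large $\kappa$, the optimal regret with i.i.d. arms and $C\le T$ is $N^{3/4}\sqrt T$. With adaptive arms and $C\le T/N$ it is $N\sqrt T$, as if the clients never communicated.

## 2 Related Work

GLB were introduced by Filippi et al. (2010). Later work removed $c_\mu$ from the leading term of the regret for logistic and related models (Faury et al., 2020; Zhang et al., 2025). Foster and Rakhlin (2020) reduced finite-armed contextual bandits to online regression, using the sampling rule of Abe and Long (1999). Their reduction, applied to a net of parameters, gives the centralized benchmark above.

Federated linear bandits have been studied extensively (Wang et al., 2020; He et al., 2022; Yang et al., 2026). Nonlinear rewards were treated by Li and Wang (2022), Li et al. (2023) and Shi et al. (2023), the last of whom also use the Abe–Long rule. The closest lower bounds are $\tilde\Omega(N)$ messages (He et al., 2022) and $\Omega(dN)$ bits (Amani et al., 2023). Both use linear instances. We know of no earlier lower bound for federated GLB that grows polynomially in $T$ or separates it from the linear case.

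Another related line concerns communication in offline optimization and estimation (Arjevani and Shamir, 2015; Barnes and Özgür, 2019). Our lower bound is closest to the hidden-signal problems of Shamir (2014), Braverman et al. (2016) and Dagan and Shamir (2018). Their alternatives are independent or nearly uncorrelated, whereas a monotone link forces correlations. We hide the signal in a rare halfspace, as Diakonikolas et al. (2023) did for statistical queries. The proof also uses set systems with small intersections (Nisan and Wigderson, 1994), hypercontractivity on communication rectangles (Gavinsky et al., 2007), and an estimate for symmetric polynomials in the style of Gopalan and Yehudayoff (2014).

## 3 Preliminaries

### 3.1 Federated Bandit Learning

Clients act in round-robin order for $T$ rounds, giving steps $s=1,\dots,n$ with $n=NT\ge4$. At step $s$, the active client sees a set $\mathcal A_s$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. It pulls $x_s\in\mathcal A_s$ and observes $y_s\in[0,1]$. Given the past and $x_s$, this reward has mean $f_\star(x_s)$ and variance $\sigma_s^2$. We write $\eta_s=y_s-f_\star(x_s)$. The regret is

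$$R_T=\mathbb E\sum_{s=1}^n\Big(\max_{x\in\mathcal A_s}f_\star(x)-f_\star(x_s)\Big).$$

Arm sets are *i.i.d.* if they are drawn independently from one distribution. They are *adaptive* if they may depend on earlier arm sets, pulls and rewards. The environment does not see the messages or coins of the protocol.

Each step is followed by up to $n$ stages of communication. In a stage, each of the $2N$ directed links between server and clients carries a possibly empty bit string. Thus silence is free and a broadcast is charged $N$ times. A protocol has *budget* $C$ if it sends at most $C$ bits in expectation on every instance. Shared randomness and unlimited computation are allowed.

### 3.2 Federated Linear Bandit

When $f_\star$ is linear, clients can share the sums $\sum x_sx_s^\top$ and $\sum y_sx_s$. Wang et al. (2020) obtain regret $\tilde O(d\sqrt n)$ in this way with $\tilde O(d^3N^{1.5})$ transmitted scalars. The $\sqrt n$ rate therefore costs no power of $T$ in communication.

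### 3.3 Federated Generalized Linear Bandit

We study $f_\star(x)=\mu(x^\top\theta_\star)$ with $\|\theta_\star\|\le1$. A larger norm bound can be absorbed into the link $\mu$.

**Assumption 1.** The link $\mu:[-1,1]\to[0,1]$ is known, nondecreasing and continuously differentiable. We write $k_\mu=\max\dot\mu>0$ and $c_\mu=\min\dot\mu\ge0$.

**Assumption 2.** For a known $\kappa\in[1,\infty]$, there is a 1-Lipschitz function $\nu$ such that

$$\sigma_s^2\le\nu(f_\star(x_s))\quad\text{and}\quad\nu(\mu(z))\le\kappa\,\dot\mu(z)/k_\mu\ \text{ for all }z\in[-1,1].$$

The value $\kappa=\infty$ imposes no restriction. The choice $\nu\equiv1$ shows that $\kappa=k_\mu/c_\mu$ is always valid.

For an exponential family on $[0,1]$ with canonical link, we may take $\kappa=1$. Indeed, let $\nu$ be its variance function. Then $\nu(\mu(z))$ is proportional to $\dot\mu(z)$ and at most 1. The derivative of $\nu$ is the third central moment divided by the variance, which lies in $[-1,1]$.

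We extend $\mu$ by constants outside $[-1,1]$. Put $L=c_0\log(n+d+k_\mu)$ for a sufficiently large absolute constant $c_0$. The notation $\tilde O$ hides powers of $L$.

**New Challenges.** Two difficulties are absent from the linear case.

- *Flat regions of the link.* An arm in a flat region adds noise to a gradient but little signal. Aggregated gradients can therefore miss a rare good arm that the raw data would reveal.
- *Selective observation.* Clients decide which rewards to observe, using their own data and earlier messages. A lower bound must hold for all such decisions.

## 4 Methodology

### 4.1 The Screen-and-Rank Algorithm

The algorithm uses one learner to screen out clearly bad arms and another to rank the remaining ones. Each learner maintains a predictor known to the clients. It is *fed* some of the samples, and whether a sample is fed is decided before its reward is seen.

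We first describe the *window Newton learner*. It modifies the online Newton step (Hazan et al., 2007) applied to the GLMtron gradient (Kakade et al., 2011; Foster and Rakhlin, 2020). Improper prediction and smoothing at the scale of a confidence ellipsoid appear in Jézéquel et al. (2020) and Lattimore and György (2023), respectively. Given a variance allowance $V\ge V_0:=6400d^2L^3$, set

$$h=\frac1{40dL},\qquad\tau=\frac h8,\qquad\alpha=\frac1{32\sqrt{LV}},\qquad\zeta=\frac1{100n}.$$

**• Local update.** All clients share a state $(\theta,A)$, initially $(0,I/4)$, which stays fixed during an epoch. For an arm $x$, let $w=\|x\|_{A^{-1}}$ and $\mu_\pm=\mu(x^\top\theta\pm hw)$. Define

$$\hat f(x)=\frac{\mu_++\mu_-}2,\qquad r(x)=\frac{\mu_+-\mu_-}2,\qquad u(x)=\frac{A^{-1/2}x}{w},$$

with $u(0)=0$. The predictor is $\hat f$. We write $w_s,r_s,u_s$ for these quantities at $x_s$.

Each sample has a weight $\omega_s\in[0,1]$, chosen before $y_s$ is seen and equal to zero if the sample is not fed. Client $i$ starts each epoch with $G_i=0$ and $M_i=0$. At its steps it performs

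$$G_i\leftarrow G_i+\alpha\omega_s(\hat f(x_s)-y_s)u_s,\qquad M_i\leftarrow M_i+\alpha\omega_sr_su_su_s^\top.$$

**• Global update.** Let $G=\sum_iG_i$ and $M=\sum_iM_i$. When an epoch ends, clients upload their sums with $O(L)$ bits per entry. The server broadcasts approximations satisfying $\|\tilde G-G\|\le\zeta$ and $M\preceq\tilde M\preceq M+\zeta I$. Everyone then sets

$$A'=A^{1/2}(I+\tilde M)A^{1/2},\qquad\theta'=\operatorname{Proj}_{A'}\big(\theta-A^{-1/2}(I+\tilde M)^{-1}\tilde G\big),\tag{2}$$

where the projection is onto the unit ball in the $A'$-norm.

Let $Z_i=(G_i,\operatorname{tr}M_i)\in\mathbb R^{d+1}$ and $Z=\sum_iZ_i$. An epoch should end when $\|Z\|$ is of order $\tau$. Detecting this is a distributed monitoring problem (Cormode et al., 2008), which we solve by multilevel sampling (Giles, 2008).

For $j=0,\dots,J:=\lceil\log_2(8N)\rceil$, let $\tau_j=2^{-j}\tau$ and $\rho_j=\min\{1,NL^24^{-j}\}$. In each epoch:

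1. Client $i$ keeps copies $\tilde Z_{i,j}$, initially zero, and puts $\tilde Z_{i,-1}=0$. Whenever $\|Z_i-\tilde Z_{i,j}\|>\tau_j$, it resets $\tilde Z_{i,j}$ to the point of $\frac{\tau_J}{d+1}\mathbb Z^{d+1}$ nearest to $Z_i$.
2. It draws fresh independent coins $B_{ij}\sim\mathrm{Bernoulli}(\rho_j)$. If $B_{ij}=1$, it reports $\tilde Z_{i,j}-\tilde Z_{i,j-1}$ whenever this difference changes.
3. The server forms $\hat Z=\sum_{i,j}B_{ij}(\tilde Z_{i,j}-\tilde Z_{i,j-1})/\rho_j$ and ends the epoch when $\|\hat Z\|\ge\tau/2$.

**• Elimination learner.** The second learner combines least-squares confidence sets (Russo and Van Roy, 2013) with halving (Littlestone, 1988). Its host receives the fed samples, each rounded to $O(dL)$ bits so that every squared loss changes by at most $1/n$.

Let $\mathcal N$ be a net of the unit ball with radius $1/(n(1+k_\mu))$ and $\log|\mathcal N|\le dL$. The host permanently discards $\theta\in\mathcal N$ once its cumulative squared loss exceeds the minimum over $\mathcal N$ by more than $8dL$.

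At the start of a phase, the host announces a multiset of $O(d)$ survivors. This multiset reproduces the fraction of survivors in every halfspace to within $1/8$ (Lemma A.2). The prediction at $x$ is $\mu$ evaluated at a median of $x^\top\theta$ over the multiset. The phase ends once at most $3/4$ of its initial survivors remain. If none remain, updating stops.

**• Arm selection.** Let $\bar f$ be the screening predictor and $\hat f$ the ranking predictor. The parameters $\gamma,g>0$ and $q\ge0$ satisfy $K/(\gamma g)\le1/2$ and $Kq\le1/2$. At each step, let $\bar x$ maximize $\bar f$ over $\mathcal A_s$, and put

$$b(x)=\max\{g,\ \bar f(\bar x)-\bar f(x)\},\qquad\mathcal S=\{x\in\mathcal A_s:b(x)=g\}.$$

The client takes exactly one of the following actions.

1. For each $x\in\mathcal A_s$, with probability $1/(\gamma b(x))$, pull $x$ and feed the screening learner.
2. For each $x\in\mathcal S$, with probability $q$, pull $x$ and feed the ranking learner.
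3. Otherwise pull $\arg\max_{x\in\mathcal S}\hat f(x)$, or $\bar x$ if $q=0$.

### 4.2 Theoretical Analysis

**• Guarantees for the learners.** Write $\delta_s=\hat f(x_s)-f_\star(x_s)$ and $\beta=2560dL^{3/2}$.

**Lemma 1 (Window Newton learner).** With probability at least $1-n^{-5}$, the following holds for every $m$ such that $\sum_{s\le m}\omega_s^2\sigma_s^2\le V$. All states used through step $m$ satisfy $\|\theta-\theta_\star\|_A\le1$, and

$$\sum_{s\le m}\omega_s(|\delta_s|+r_s)\le\beta\sqrt V.$$

If the variance condition holds for $m=n$ with probability at least $1-n^{-3}$, the expected communication is $\tilde O(Nd^5)$ bits.

For any learner, let $\mathcal E_1$ and $\mathcal E_2$ be its expected total absolute and squared errors in predicting $f_\star$ on the fed samples.

**Corollary 2 (Two choices of weights).** The window Newton learner attains either of the following with $\tilde O(Nd^5)$ expected bits.

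(a) If each step is fed with conditional probability at most $\pi$, then $\mathcal E_1=\tilde O(d\sqrt{\pi n}+d^2)$, for every link.

(b) If $\kappa<\infty$, then $\mathcal E_2=\tilde O(\kappa d^3)$.

**Lemma 3 (Elimination learner).** For every link, the elimination learner has $\mathcal E_2=\tilde O(d^2)$. Announcing its predictors to all clients costs $\tilde O(Nd^3)$ bits in total.

**• Regret and communication cost.** Screening needs a small squared error, but it uses few samples. Ranking uses more samples, but a small absolute error is enough.

**Lemma 4 (Regret decomposition).** If the screening learner has squared error $\mathcal E_2$ and the ranking learner has absolute error $\mathcal E_1$, then

$$R_T\le\frac{2Kn}\gamma+\gamma\mathcal E_2+\min\Big\{2gn,\ 2Kqgn+\frac{\mathcal E_1}q\Big\}.$$

For $q=0$, the minimum is read as $2gn$.

**Theorem 5 (Upper bound).** Under Assumptions 1 and 2, for every $C\in[N,n]$ there is a protocol with budget $\tilde O(Nd^5+Cd)$ and regret

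$$R_T=\tilde O\big(Kd^2\sqrt n\;\Gamma^{1/4}\big).$$

The protocol is the variant in Table 1 that corresponds to the smallest term in (1).

*Table 1: Variants of the algorithm, with logarithmic factors omitted.*

| $\Gamma$ | Screening | Ranking | Regret | Bits |
|---|---|---|---|---|
| $\kappa^2$ | Window Newton | None | $\sqrt{K\kappa d^3n}$ | $Nd^5$ |
| $n/C$ | Elimination at server | Window Newton | $Kd^2n^{3/4}C^{-1/4}$ | $Nd^5+Cd$ |
| $N$ (i.i.d.) | Elimination at client 1 | Window Newton | $Kd^2N^{3/4}\sqrt T$ | $Nd^5$ |
| $N^2$ | Elimination at each client | None | $dN\sqrt{KT}$ | $0$ |

The first variant runs in polynomial time and stores no samples. For canonical models, it removes both $1/c_\mu$ from the regret of Li and Wang (2022) and $\sqrt T$ from their communication. In exchange, it has a factor $\sqrt K$ and higher powers of $d$. The other variants take time exponential in $d$, and the second uploads a subsample of the data.

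### 4.3 Lower Bound

**Theorem 6 (Lower bound).** For every $\epsilon\in(0,1/2)$ there is $n_0$ with the following property. Let $n=NT\ge n_0$, $d\ge\log_2^3n$, $\kappa\in[1,\infty]$ and $C\in[N,n]$. There is a link with $k_\mu/c_\mu=\kappa$ for which every protocol with budget $C$ has

$$R_T\ge n^{1/2-\epsilon}\,\Gamma^{1/4}$$

on some instance with $K=2$ and Bernoulli rewards. This holds in both cases of (1), even if the rule generating the arm sets is known.

The link is a smoothed leaky ReLU. For finite $\kappa$, the instances satisfy Assumptions 1 and 2 of Li and Wang (2022). They are not canonical exponential families, and by Theorem 5 they cannot be when $\Gamma$ is polynomially large. Theorem 6 also bounds the number of messages, if each has $n^{o(1)}$ bits.

The construction offers a safe arm and a risky arm. The risky arm is worse by about $g/2$, except that it may be better by $g/2$ on a hidden fraction $p$ of the contexts. To avoid regret of order $gpn$, the clients must detect these contexts within order $pn$ risky pulls. Each pull carries information $g^2p$. We split this signal into two parts.

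- The low-degree part carries only $g^2p^2n^{o(1)}$ per pull. It is undetectable when $g^2p^3n$ is polynomially small.
- The remainder is orthogonal across contexts. We show that it is undetectable unless a single client has about $1/(g^2p)$ risky samples, or about that many bits are sent.

Taking $p\approx\Gamma^{-1/2}$ and $g\approx(np^3)^{-1/2}$ rules out all these possibilities.

**Corollary 7 (Minimax regret).** Suppose $\log_2^3n\le d\le n^{o(1)}$, $2\le K\le n^{o(1)}$ and $Nd^5\log^cn\le C\le n$, for a suitable absolute constant $c$. Under Assumptions 1 and 2 with $k_\mu\le n$, the minimax regret with budget $C$ is $n^{1/2\pm o(1)}\,\Gamma^{1/4}$.

This follows from Theorem 6 and from Theorem 5 applied with $C/(d^5\log^cn)$ in place of $C$. The hardness also occurs for a standard smooth link.

**Corollary 8 (Noisy logistic rewards).** Let $\operatorname{sig}(z)=1/(1+e^{-z})$ and $S=\log_2^4n$. The regret bound of Theorem 6, with $\kappa=\infty$ in (1), holds for $\mu(z)=\frac12+\frac12\operatorname{sig}(Sz)$.

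Thus logistic clicks can be federated with polylogarithmic communication in $T$. If each click is combined with a fair coin by a logical OR, the same $\sqrt n$ rate can require $n^{1-o(1)}$ bits.

## 5 Conclusion

We have determined the polynomial order of the minimax regret of federated GLB as a function of the communication budget. The cost of federation is governed by the noise in the flat regions of the link. It is negligible for canonical models, and for other links it can be as large as the cost of uploading the data.

The exact dependence on $d$ and $K$ remains open, as does the $n^{o(1)}$ factor. Another open case is that of heterogeneous clients with obliviously chosen arm sets, which lies between the two cases of (1).

## Appendix A. Technical Lemmas

**Lemma A.1 (Bernstein form of Pinelis, 1994, Theorem 3.4).** Let $X_s$ be martingale differences in a Hilbert space. Suppose that $\|X_s\|\le a$ and $\sum_s\mathbb E_{s-1}\|X_s\|^2\le b^2$ almost surely. Then

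$$\mathbb P\Big(\max_m\Big\|\sum_{s\le m}X_s\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2b^2+2at/3}\Big).$$

Suppose only that $\|X_s\|\le1$. Apply the lemma from each starting step, stopping before the accumulated conditional variance exceeds $b^2\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. By a union bound, with probability at least $1-n^{-10}$, every interval $I\subseteq[n]$ satisfies

$$\Big\|\sum_{s\in I}X_s\Big\|\le\Big(L\sum_{s\in I}\mathbb E_{s-1}\|X_s\|^2\Big)^{1/2}+L.\tag{3}$$

**Lemma A.2 (Vapnik and Chervonenkis, 1971).** Every nonempty finite $\mathcal V\subset\mathbb R^d$ has a multiset of $O(d)$ of its points whose fraction in every halfspace is within $1/8$ of that of $\mathcal V$.

**Lemma A.3.** Let $Y$ be uniform on a set $E\subseteq\{\pm1\}^T$ of density $\varrho>0$. For $\lambda\in[0,1]$,

$$\sum_{A\ne\emptyset}\lambda^{|A|}\Big(\mathbb E\prod_{s\in A}Y_s\Big)^2\le\varrho^{-2\lambda}-1.$$

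*Proof.* Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\sum_A\lambda^{|A|}\hat F(A)^2\le\|F\|_{1+\lambda}^2$. For $F=\mathbf 1_E/\varrho$, the right side is $\varrho^{-2\lambda/(1+\lambda)}$, and the term $A=\emptyset$ equals 1. ∎

**Lemma A.4.** Let $w_1,\dots,w_T\ge-1$, and let $e_j$ be their elementary symmetric polynomials. For even $r\ge2$,

$$\prod_s(1+w_s)\ge\sum_{j<r}e_j-10\cdot2^r\Big[\Big(\sum_sw_s\Big)^r+\Big(\sum_sw_s^2\Big)^{r/2}\Big].$$

*Proof.* Put $u=\max\{|\sum w_s|,(\sum w_s^2)^{1/2}\}$, and assume $u>0$. For complex $z$,

$$|1+zw_s|^2\le\exp\big(2w_s\operatorname{Re}z+|z|^2w_s^2\big).$$

Hence $|\prod_s(1+zw_s)|\le e^{3/2}<5$ on the circle $|z|=1/u$. Cauchy's estimate gives $|e_j|\le5u^j$.

If $u\le1/2$, then $\sum_{j\ge r}|e_j|\le10u^r$. If $u>1/2$, then $\sum_{j<r}|e_j|\le10(2u)^r$, while the product is nonnegative. In both cases the claim follows, because $u^r$ is at most the bracket. ∎

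## Appendix B. Proof of Lemma 1 and Corollary 2

### Proof of Lemma 1

The condition $V\ge V_0$ gives $\alpha L\le\tau/8$.

**• Accuracy of the trigger.** Condition on the history at the start of an epoch. Consider the *frozen run*, in which this epoch never ends. Its samples and copies $\tilde Z_{i,j}$ are independent of the coins $B_{ij}$. They agree with those of the real run until the real epoch ends.

At a fixed step of the frozen run,

$$\hat Z-\sum_i\tilde Z_{i,J}=\sum_{i,j:\,\rho_j<1}\Big(\frac{B_{ij}}{\rho_j}-1\Big)(\tilde Z_{i,j}-\tilde Z_{i,j-1}).$$

Given the samples, the summands are independent and centered. Since $\rho_0=1$, only $j\ge1$ occurs, and then $\|\tilde Z_{i,j}-\tilde Z_{i,j-1}\|\le3\tau_j$. Each summand therefore has norm at most $48\tau/L^2$. Their second moments sum to at most $9J\tau^2/L^2$.

By Lemma A.1, the sum has norm at most $\tau/8$ except with probability $n^{-10}$. Also $\|Z-\sum_i\tilde Z_{i,J}\|\le N\tau_J\le\tau/8$. A union bound over epochs and steps shows that $\|\hat Z-Z\|\le\tau/4$ throughout the real run, except with probability $n^{-8}$. One step changes $Z$ by at most $2\alpha\le\tau/4$. Consequently,

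$$\|Z\|\le\tau\ \text{ at all times},\qquad\|Z\|\ge\tau/4\ \text{ when an epoch ends}.\tag{4}$$

Let $\xi=A^{1/2}(\theta-\theta_\star)$ for the current state, and let $t_s$ be $u_s^\top\xi$ clipped to $[-1,1]$. We work on the event that (4) holds and that (3) holds for both $\omega_s\eta_su_s$ and $\omega_s\eta_st_s$. This event has probability at least $1-n^{-5}$.

We argue by induction on $m$. Assume the variance condition at $m$, and assume $\|\xi\|\le1$ for all states used through step $m$. Then no clipping has occurred. For the analysis, close the last epoch after step $m$ if it is still open. For an epoch $e$, put

$$D_e=\alpha\sum_{s\in e}\omega_s(|\delta_s|+r_s),\qquad V_e=\sum_{s\in e}\omega_s^2\sigma_s^2,\qquad D=\sum_eD_e.$$

**• One step.** We claim that

$$r_st_s^2-2\delta_st_s\le5hr_s-h(|\delta_s|+r_s).\tag{5}$$

Note that $x_s^\top\theta_\star=x_s^\top\theta-t_sw_s$.

If $|t_s|>h$, monotonicity gives $\delta_st_s\ge0$ and $|\delta_s|\ge r_s$. The left side is then at most $-|\delta_st_s|\le-h|\delta_s|$.

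If $|t_s|\le h$, then $|\delta_s|\le r_s$. The left side is at most $3hr_s\le4hr_s-h|\delta_s|$. This proves (5).

**• Growth of $A$.** We have $r_s\le k_\mu hw_s$ and $w_s\ge\|x_s\|/\sqrt{\|A\|}$. An epoch of length $n_e$ therefore gives

$$\|A'\|\le(1+\zeta)\|A\|+k_\mu n_e\sqrt{\|A\|}.$$

Hence $\sqrt{\|A'\|}\le(1+\zeta)\sqrt{\|A\|}+k_\mu n_e$, and $\sqrt{\|A\|}\le1+2k_\mu n$ throughout. Since $\operatorname{tr}M\le\tau\le1$, we also have $\det A'/\det A\ge1+\operatorname{tr}M\ge e^{\operatorname{tr}M/2}$. It follows that

$$\alpha\sum_{s\le m}\omega_sr_s=\sum_e\operatorname{tr}M_e\le2d\log\big(4(1+2k_\mu n)^2\big)\le dL.\tag{6}$$

**• Size of the updates.** By (3), $\|Z_e\|\le D_e+\alpha\sqrt{LV_e}+\alpha L$. If the trigger ended epoch $e$, then $\alpha L\le\|Z_e\|/2$ by (4). In that case,

$$\|Z_e\|^2\le2\tau D_e+2\alpha\sqrt{LV_e}\,\|Z_e\|\le2\tau D_e+2\alpha^2LV_e+\tfrac12\|Z_e\|^2.$$

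An open last epoch contributes at most $\tau^2$. Summing over epochs gives

$$\sum_e\|Z_e\|^2\le\frac{hD}2+\frac1{256}+\tau^2.\tag{7}$$

**• The potential.** Let $\Phi=\|\theta-\theta_\star\|_A^2$, which is initially at most $1/4$. Projection does not increase the distance to $\theta_\star$. So (2) gives

$$\Phi'\le\|\xi-(I+\tilde M)^{-1}\tilde G\|_{I+\tilde M}^2\le\Phi+\xi^\top M\xi-2\xi^\top G+\|Z\|^2+4\zeta.$$

Moreover,

$$\xi^\top M\xi-2\xi^\top G=\alpha\sum_{s\in e}\omega_s(r_st_s^2-2\delta_st_s+2\eta_st_s).$$

Sum over epochs and apply (3) and (5)–(7). The final potential satisfies

$$\Phi+\frac{hD}2\le\frac14+5hdL+2\alpha(\sqrt{LV}+L)+\frac1{256}+\tau^2+4n\zeta<1.$$

Thus the state used at step $m+1$ also has $\|\xi\|\le1$, which completes the induction. We obtain $D\le2/h$, that is, $D/\alpha\le\beta\sqrt V$. By (4) and (7), at most $32/\tau^2$ epochs have ended.

**• Communication.** Stop the frozen run of an epoch just before $V_e$ would exceed $V$ or $D_e$ would exceed $2/h$. Both increments are determined before the reward is revealed.

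Between consecutive resets of $\tilde Z_{i,j}$, and before its first reset, $Z_i$ moves by at least $\tau_j/2$. Over such a stretch, either client $i$ contributes at least $\tau_j/4$ to $D_e$, or its noise sum $\alpha\sum\omega_s\eta_su_s$ has norm at least $\tau_j/4$.

The stretches are delimited by stopping times. By orthogonality of martingale increments, their squared noise norms, summed over all clients, have expectation at most $\alpha^2V\le1$. The expected number of resets at level $j$ is therefore at most

$$\frac8{h\tau_j}+\frac{16}{\tau_j^2}\le\frac{17}{\tau_j^2}.$$

The resets are independent of the coins, and each causes at most $2\rho_j$ reports in expectation. A stopped epoch thus has at most $34(J+1)NL^2/\tau^2=\tilde O(Nd^2)$ expected reports, each of $O(dL)$ bits. Its global update costs $O(Nd^2L)$ bits.

Except with probability $2n^{-3}$, the real run has at most $1+32/\tau^2=\tilde O(d^2)$ epochs, each contained in its stopped frozen run. These cost $\tilde O(Nd^5)$ bits in expectation. Every run uses $O(nNd^2L^2)$ bits, so the exceptional event contributes a smaller amount. ∎

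### Proof of Corollary 2

(a) Give fed samples weight 1 and take $V=2\pi n+V_0$. By a Chernoff bound, at most $V$ samples are fed with probability at least $1-n^{-3}$. Lemma 1 gives $\mathcal E_1\le\beta\sqrt V+1$.

(b) Give fed samples weight $\omega_s=\min\{1,k_\mu w_s\}$ and take $\sqrt V=6\kappa\beta/h$. Samples with $w_s=0$ have zero weight and zero error, so assume $w_s>0$.

We have $|x_s^\top\theta|\le1$, and $w_s\le2$ because $A\succeq I/4$. Hence the window $x_s^\top\theta\pm hw_s$ meets $[-1,1]$ in an interval of length at least $hw_s$. By the mean value theorem, this interval contains a point $z$ with $\dot\mu(z)\le2r_s/(hw_s)$. Also $|\mu(z)-f_\star(x_s)|\le|\delta_s|+r_s$. Assumption 2 now gives

$$\omega_s^2\sigma_s^2\le\omega_s^2\Big(\frac{2\kappa r_s}{hk_\mu w_s}+|\delta_s|+r_s\Big)\le\frac{3\kappa}h\,\omega_s(|\delta_s|+r_s).$$

On the event of Lemma 1, an accumulated variance of at most $V$ is therefore at most $(3\kappa/h)\beta\sqrt V=V/2$. One more step adds at most 1. By induction, the variance condition holds through step $n$.

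Finally, $|\delta_s|\le\min\{1,(1+h)k_\mu w_s\}\le2\omega_s$ on fed samples. Hence $\mathcal E_2\le2\beta\sqrt V+1=\tilde O(\kappa d^3)$. ∎

## Appendix C. Proof of Lemma 3

Write $f_\theta(x)=\mu(x^\top\theta)$ and $E_\theta=\sum(f_\theta(x_s)-f_\star(x_s))^2$, with sums over the samples fed so far. By Hoeffding's lemma, the processes

$$\exp\Big(\pm2\sum\eta_s(f_\theta-f_\star)(x_s)-E_\theta/2\Big)$$

are supermartingales. By Ville's inequality, with probability at least $1-1/n$ they stay below $e^{2dL}$ for all $\theta\in\mathcal N$. On this event, allowing for rounding, the computed loss of $\theta$ minus $\sum\eta_s^2$ lies in

$$\big[E_\theta/2-3dL,\ \ 3E_\theta/2+3dL\big].$$

The net point nearest to $\theta_\star$ has $E_\theta\le1$, so it is never discarded. Comparison with this point shows that every survivor has $E_\theta\le31dL$.

Fix a phase with predictor $\bar f$. Let $\mathcal V$ be the set of survivors just before its last sample. For every $x$, at least $3/8$ of the initial survivors have $x^\top\theta$ on each closed side of the announced median. Fewer than $1/4$ have been discarded, so at least $1/8$ of $\mathcal V$ lies on each side.

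By monotonicity, the points on one of the two sides have error at least $|\bar f(x)-f_\star(x)|$. Thus

$$(\bar f(x)-f_\star(x))^2\le\frac8{|\mathcal V|}\sum_{\theta\in\mathcal V}(f_\theta(x)-f_\star(x))^2.$$

The phase therefore has total squared error at most $248dL+1$. There are $O(\log|\mathcal N|)=O(dL)$ phases, so $\mathcal E_2=O(d^2L^2)$. Each announcement costs $O(d^2L)$ bits per client. ∎

## Appendix D. Proof of Lemma 4 and Theorem 5

### Proof of Lemma 4

Fix a step with optimal arm $x_\star$. Let $\Delta(x)=f_\star(x_\star)-f_\star(x)$ and $\bar\Delta(x)=\bar f(\bar x)-\bar f(x)$. Put

$$e(x)=|\bar f(x)-f_\star(x)|,\qquad W=\sum_{x\in\mathcal A_s}\frac{e(x)^2}{b(x)}.$$

By AM–GM, $e(x)\le(b(x)+W)/2$. Moreover,

$$\Delta(x)\le[e(x_\star)-\bar\Delta(x_\star)]+[e(x)+\bar\Delta(x)].$$

The first bracket is at most $(W+g)/2$, and at most $(W-g)/2$ if $x_\star\notin\mathcal S$. The second is at most $(W+3b(x))/2$, and at most $(W+g)/2$ for $x=\bar x$. Hence

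$$\Delta(x)\le W+2b(x),\qquad\min_{x\in\mathcal S}\Delta(x)\le W.$$

The maximizer of $\hat f$ on $\mathcal S$ consequently has gap at most $W+\sum_{x\in\mathcal S}|\hat f(x)-f_\star(x)|$. The conditional expected regret of the step is at most

$$W+\frac{2K}\gamma+\min\Big\{2g,\ 2Kqg+\sum_{x\in\mathcal S}|\hat f(x)-f_\star(x)|\Big\}.$$

The feeding probabilities give $\mathbb E\sum_sW_s=\gamma\mathcal E_2$ and $\mathbb E\sum_s\sum_{x\in\mathcal S_s}|\hat f(x)-f_\star(x)|=\mathcal E_1/q$. Summing over steps proves the lemma. ∎

### Proof of Theorem 5

**• $\Gamma=\kappa^2$.** Screen with Corollary 2(b). Take $q=0$, $g=2K/\gamma$ and $\gamma=\sqrt{Kn/(\kappa d^3)}$. Lemma 4 gives $R_T\le6Kn/\gamma+\gamma\mathcal E_2=\tilde O(\sqrt{K\kappa d^3n})$.

**• $\Gamma=n/C$.** Screen with the elimination learner hosted at the server. Rank with Corollary 2(a), using $\pi=Kq$. Take

$$\gamma=\sqrt n\,\Gamma^{1/4},\qquad g=\frac{2K\Gamma}\gamma,\qquad q=\frac1{2K\sqrt\Gamma}.\tag{8}$$

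Then $2Kn/\gamma\le2K\gamma$, $\gamma\mathcal E_2=\tilde O(d^2\gamma)$ and $2Kqgn=2K\gamma$. Also $\mathcal E_1/q=\tilde O(Kd\gamma+Kd^2\sqrt\Gamma)$, and $\sqrt\Gamma\le\gamma$. So $R_T=\tilde O(Kd^2\gamma)$. The expected number of uploaded samples is at most $nK/(\gamma g)=C/2$.

**• $\Gamma=N$, with i.i.d. arm sets.** Use (8), but let only client 1 make screening pulls, with probabilities $N/(\gamma b(x))$. These sum to at most $1/2$. Client 1 hosts the elimination learner and announces any new predictor at the end of the round.

All clients then use the same $\bar f$ within a round, so their values of $W$ have the same expectation. Hence $\mathbb E\sum_sW_s=\gamma\mathcal E_2$ still holds. The terms $2b(x)$ from screening pulls still contribute at most $2Kn/\gamma$. The preceding regret bound follows, and no samples are uploaded.

**• $\Gamma=N^2$.** Each client works alone with its own elimination learner, taking $q=0$, $g=2K/\gamma$ and $\gamma=\sqrt{KT}/d$. The total regret is $\tilde O(dN\sqrt{KT})=\tilde O(d\sqrt{Kn}\,\Gamma^{1/4})$.

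In each case, the communication bound follows from Corollary 2 and Lemma 3. ∎

## Appendix E. Proof of Theorem 6 and Corollary 8

Symbols introduced here are local to this appendix. All $o(1)$ terms refer to $n\to\infty$ with $\epsilon$ fixed, uniformly in the other parameters.

If $\Gamma<n^\epsilon$, the theorem follows from the classical $\Omega(\sqrt n)$ bound for two fixed Bernoulli arms (Auer et al., 2002), which the link below can represent. So assume $\Gamma\ge n^\epsilon$.

### E.1 The instances

Set

$$\ell=\lfloor\tfrac12\log_2\Gamma\rfloor,\qquad p=2^{-\ell},\qquad g^2=\frac{n^{-\epsilon}}{np^3},\qquad Q=\lceil\log_2^2n\rceil.$$

Let $m_0=T$ in the i.i.d. case and $m_0=\lceil pT\rceil$ in the adaptive case.

We have $\Gamma^{-1/2}\le p<2\Gamma^{-1/2}$, together with $\Gamma\le n/C\le T$ and $\sqrt\Gamma\le N$. These imply $pT\ge n^{\epsilon/2}$, $1/\kappa\le p$ and $g\ge1/n$. They also give

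$$g^2\le n^{-\epsilon},\qquad g^2pC\le n^{-\epsilon},\qquad g^2p\,m_0\le2n^{-\epsilon}.\tag{9}$$

The last bound uses $\Gamma\le N$ in the i.i.d. case and $p\ge1/N$ in the adaptive case.

**• Link.** Let $\mu(0)=1/2$. Let $\dot\mu$ equal $1/(2\kappa)$ on $[-1,0]$, equal $1/2$ on $[1/n,1]$, and be linear in between. Choose $0<z_0<z_1\le3g$ with $\mu(z_0)=1/2+g/2$ and $\mu(z_1)=1/2+g$.

**• Arms.** Use $1+\ell Q\le d$ coordinates, indexed by $0$ and by $[\ell]\times[Q]$. The safe arm is $e_0$. Draw independent uniform words $c_s\in[Q]^\ell$. The risky arm at step $s$ is

$$\ell^{-1/2}\sum_{j=1}^\ell e_{j,c_s(j)}.$$

A client is offered both arms until it has made $m_0$ risky pulls, and only the safe arm afterwards. When $m_0=T$, the arm sets are i.i.d.

**• Parameters.** The null parameter is $\theta_0=z_0e_0$. For $v\in\{\pm1\}^{\ell\times Q}$, let $\theta_v$ have coordinate $0$ equal to $z_0$, and coordinate $(j,c)$ equal to $\sqrt\ell\,z_1(1/\ell-\mathbf 1\{v_{j,c}=-1\})$. Then $\|\theta_v\|^2\le18Q\ell^2g^2\le1$ for large $n$.

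The inner product of $\theta_v$ with the risky arm is $z_1(1-\#\{j:v_{j,c_s(j)}=-1\})$. Call step $s$ *good* if this count is zero. The indicator of a good step is

$$\phi_s(v)=p\sum_{J\subseteq[\ell]}\ \prod_{j\in J}v_{j,c_s(j)}.$$

Write the potential reward of the risky arm as $(1+Y_s)/2$, with independent signs $Y_s$. Under the null law $P_0$, the signs are uniform. Under the law $P_v$ given by $\theta_v$, their means given the words satisfy

$$|\mathbb EY_s-2g\phi_s(v)|\le3g\ell/\kappa\le3\ell gp.$$

From now on, $v$ is uniformly random.

### E.2 Removing the low-degree part

Fix an even $r\ge4/\epsilon$. Put $k_0=\lceil4\log n/\log Q\rceil$ and $k=2rk_0=o(\log n)$.

Two words agree in more than $k_0$ positions with probability at most $2^\ell Q^{-k_0}\le n^{-3}$. Hence, with probability at least $1-1/n$, no two of the $n$ words do. Until Section E.4, fix such words. Also fix the protocol's coins and the potential rewards of the safe arm, whose laws do not depend on the instance. The execution is now a deterministic function of the signs.

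Define

$$\psi_s(v)=2gp\sum_{|J|>k}\ \prod_{j\in J}v_{j,c_s(j)}.$$

The number of omitted sets $J$ is at most $2^\ell$, so $|\psi_s|\le4g$. It is also at most $(e\log_2n/k)^k=n^{o(1)}$. Let $P'_v$ be the law under which the signs are independent with means $\psi_s(v)$. The means under $P_v$ and $P'_v$ then differ by at most $gp\,n^{o(1)}$.

Let $F$ be the event that the clients make at most $pn/10$ risky pulls in total. It is determined by the first $\lfloor pn/10\rfloor$ signs revealed. For two signs with means $a,b\in[-1/2,1/2]$, the KL divergence is at most $2(a-b)^2$. The chain rule and Pinsker's inequality give, for every $v$,

$$|P_v(F)-P'_v(F)|^2\le pn\cdot g^2p^2n^{o(1)}=n^{-\epsilon+o(1)}.\tag{10}$$

Put $\lambda=4g^2p2^k$ and $\psi_A=\prod_{s\in A}\psi_s$.

**Lemma E.1.**

(i) The functions $\psi_A$ with $A\subseteq[n]$ and $|A|<r$ are pairwise orthogonal in $v$, and $\mathbb E_v\psi_A^2\le\lambda^{|A|}$.

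(ii) Let $w_s=b_s\psi_s$, where the $b_s\in\{0,\pm1\}$ do not depend on $v$ and at most $m_0$ are nonzero. Then $\mathbb E_v(\sum w_s)^r$ and $\mathbb E_v(\sum w_s^2)^{r/2}$ are both at most $r^r(m_0\lambda+16g^2)^{r/2}$.

*Proof.* Fix $s$, and condition on the coordinates of $v$ used by fewer than $2r$ other steps. This fixes some number $k'\le k$ of the coordinates used by $s$. Every monomial of $\psi_s$ still contains a free coordinate, so $\psi_s$ has conditional mean zero.

As a polynomial in the free coordinates, $\psi_s$ has at most $2^{\ell-k'}$ coefficients, each of size at most $2gp2^{k'}$. Its conditional second moment is therefore at most $4g^2p2^{k'}\le\lambda$.

For (i), orthogonality follows by applying the first fact to an element of the symmetric difference of the two sets. The norm bound follows by applying the second fact repeatedly.

For (ii), expand either power into products of $r$ factors. A product in which some index occurs exactly once has mean zero. Any other product has $j\le r/2$ distinct indices, and its mean is at most $\lambda^j(4g)^{r-2j}$ in absolute value. There are at most $r^r$ patterns of equal indices, and a pattern with $j$ classes has at most $m_0^j$ realizations. ∎

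### E.3 The transcript does not reveal the high-degree part

**Lemma E.2.** On average over $v$ and the fixed randomness, $|P'_v(F)-P_0(F)|=o(1)$.

*Proof.* Let $\Pi$ record every transmitted bit with its step, stage and link. Append each client's total number of risky pulls, so that $F$ is determined by $\Pi$.

**• Typical transcripts.** By Markov's inequality, the protocol sends more than $C\log n$ bits with null probability at most $1/\log n$. The remaining transcripts take at most

$$(5n^3)^{C\log n}(T+1)^N\le e^{4C\log^2n}$$

values, where we used $N\le C$. Call a value $\pi$ *typical* if $P_0(\pi)\ge e^{-H}$, with $H=5C\log^2n$. Averaged over the fixed randomness, $\Pi$ is typical with null probability $1-o(1)$. By (9), $\lambda H=o(1)$.

**• Factorization.** Fix a typical $\pi$. Simulate client $i$ with the server messages listed in $\pi$. Let $E_i\subseteq\{\pm1\}^T$ be the set of its sign vectors for which it reproduces the messages and pull count listed in $\pi$. Then $\{\Pi=\pi\}=\prod_iE_i$.

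Let $\mathbb E_i$ denote the uniform average over $E_i$, and let $a_s$ indicate a risky pull in the simulation. Flipping a sign with $a_s=0$ leaves the simulation unchanged. So, for every set $A$ of steps of client $i$,

$$\mathbb E_i\prod_{s\in A}Y_s=\mathbb E_i\prod_{s\in A}a_sY_s.\tag{11}$$

With $s$ ranging over the steps of client $i$, it follows that

$$\frac{P'_v(\pi)}{P_0(\pi)}=\prod_i\mathbb E_i\prod_s(1+Y_s\psi_s)=\prod_i\mathbb E_i\prod_s(1+a_sY_s\psi_s).$$

Apply Lemma A.4 with $w_s=a_sY_s\psi_s$, and use (11) again. The $i$-th factor is at least $1+U_i-W_i$, where

$$U_i=\sum_{1\le|A|<r}\psi_A\,\mathbb E_i\prod_{s\in A}Y_s,\qquad W_i=10\cdot2^r\,\mathbb E_i\Big[\Big(\sum w_s\Big)^r+\Big(\sum w_s^2\Big)^{r/2}\Big].$$

**• Bounding the factors.** Different clients have disjoint steps, so the $U_i$ are orthogonal by Lemma E.1(i). Together with Lemma A.3, this gives

$$\mathbb E_v\Big(\sum_iU_i\Big)^2=\mathbb E_v\sum_iU_i^2\le\sum_i\big(P_0(E_i)^{-2\lambda}-1\big)\le P_0(\pi)^{-2\lambda}-1\le e^{2\lambda H}-1=o(1).$$

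The middle step uses $\sum_i(t_i-1)\le\prod_it_i-1$ for $t_i\ge1$.

The sets $E_i$ do not depend on $v$, and each simulation makes at most $m_0$ risky pulls. Lemma E.1(ii) and (9) therefore give

$$\mathbb E_v\sum_iW_i\le20N(2r)^r(m_0\lambda+16g^2)^{r/2}\le n^{1-\epsilon r/2+o(1)}=o(1).$$

Put $X_i=U_i-W_i$. Since $W_i\ge0$, Markov's inequality shows that $|\sum X_i|$ and $\sum X_i^2$ are both $o(1)$ for all but an $o(1)$ fraction of $v$. For those $v$, every $|X_i|\le1/2$, and

$$\frac{P'_v(\pi)}{P_0(\pi)}\ge\prod_i(1+X_i)\ge\exp\Big(\sum_iX_i-\sum_iX_i^2\Big)=1-o(1).$$

These estimates are uniform over typical $\pi$. The total variation distance between the two laws of $\Pi$ equals

$$\sum_\pi P_0(\pi)\Big(1-\frac{P'_v(\pi)}{P_0(\pi)}\Big)_+,$$

so its average is $o(1)$. ∎

### E.4 From indistinguishability to regret

We now average over all randomness. Suppose that the regret on the null instance is below $gpn/200$. Each risky pull costs $g/2$ there, so Markov's inequality gives $P_0(F)\ge0.9$. By (10) and Lemma E.2, $\mathbb E_vP_v(F)\ge0.9-o(1)$.

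Given $v$, steps are good independently with probability $p_v$, the product over the $\ell$ rows of $v$ of the fraction of positive entries. We have

$$\mathbb E\,p_v=p,\qquad\mathbb E\,p_v^2=p^2(1+1/Q)^\ell=(1+o(1))p^2.$$

The number of good steps of one client thus has mean $pT$ and variance at most $pT+o(p^2T^2)=o(p^2T^2)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ at least $0.9N$ clients have at least $pT/2$ good steps each.

On $F$, at most $N/10$ clients reach $m_0\ge pT$ risky pulls. When both events occur, the risky arm is therefore offered at $0.4pn$ or more good steps. It is declined at $0.3pn$ or more of them, at a cost of $g/2$ each. The expected regret averaged over $v$ is at least $0.1\,gpn$ for large $n$.

In either case, some instance has regret at least

$$\frac{gpn}{200}=\frac{n^{-\epsilon/2}}{200}\sqrt{\frac np}\ge n^{1/2-\epsilon}\,\Gamma^{1/4}$$

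for large $n$. This proves Theorem 6. ∎

### E.5 Proof of Corollary 8

Use the same arms and the same values of $\ell,p,g,Q,m_0$, with $\kappa=\infty$ in (1). Choose $z_0,z_1$ with $\operatorname{sig}(Sz_0)=g$ and $\operatorname{sig}(Sz_1)=2g$. Both are negative and have magnitude at most $(\log n)/S$.

Put $z_2=3(\log n)/S$. Give $\theta_v$ the coordinates $z_0$ and

$$z_1/\sqrt\ell-\sqrt\ell\,z_2\,\mathbf 1\{v_{j,c}=-1\}.$$

Give $\theta_0$ the coordinates $z_0$ and $(z_1-z_2)/\sqrt\ell$. These vectors have norm $O(\ell\sqrt Q\log n/S)=o(1)$.

The safe arm has mean $1/2+g/2$, and a good risky arm has mean $1/2+g$. Every other risky arm, including every risky arm under the null, has mean within $n^{-3}$ of $1/2$. The joint laws of the signs are thus within $n^{-2}$ in total variation of the laws above for $\kappa=\infty$. The gaps change by a factor $1+o(1)$.

Apply the two Markov bounds, on bits and on risky pulls, under the new null law, and transfer them to $P_0$ at a cost of $n^{-2}$. The rest of the proof is unchanged. ∎
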